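# POLYNOMIAL APPROXIMATION GAPS FOR DEEP SUBMODULAR FUNCTIONS AND THEIR CONTROLLED COMPOSITIONS ON COUNT VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep submodular functions (DSFs) represent every normalized monotone submodular set function once inf-convolutions with submodular outputs are allowed. We show that this universality fails by a polynomial factor when inputs are counts and models must be submodular on the real nonnegative orthant. The target is a Gaussian information gain on $n=5^d$ explicit unit vectors, and is itself monotone, concave, and submodular. There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1]$ and all large $d$, some distribution on counts of at most $\sqrt n$ leaves every model accurate within $n^{c\varepsilon}$ with probability less than $\varepsilon$. The bound holds at any depth and size. It covers DSFs with continuous activations, their controlled inf-convolutions, and all normalized monotone ReLU networks with diminishing returns. It is tight up to the constant in the exponent: for counts of at most $M$, the optimal worst-case factor is $\min(n,M)^{\Theta(\varepsilon)}$ once $\min(n,M)$ is large. A polynomial gap, with another target and exponent, remains after adding all monotone concave submodular gates of any fixed fan-in.

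## 1 INTRODUCTION

Many selection problems allow an item to be chosen more than once. An experimenter can repeat a measurement, and an advertiser can buy several units of one channel. The objective is then a function of a count vector with diminishing returns (Soma & Yoshida, 2015; Bian et al., 2017). A basic example is the information gain of Bayesian linear regression,

$$L(x)=\log\det\Big(I+s\sum_i x_iU_iU_i^\top\Big),\qquad s>0, \tag{1}$$

where measurement $U_i$ is taken $x_i$ times.

A DSF accepts counts without any change to its architecture, and its nonnegative weights and concave activations guarantee diminishing returns (Bilmes & Bai, 2017). Anonymous (2026) proved two results on the cost of this guarantee. With $C^2$ activations, the negative Hessian of a DSF is completely positive, so some smooth concave submodular functions have no exact representation. On the Boolean cube, controlled inf-convolution removes every obstruction. The first result gives no approximation factor, and the second says nothing about counts. We ask how well the enlarged class can approximate an objective such as (1).

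First, we turn the curvature obstruction into a polynomial lower bound. For a suitable instance of (1) and input distribution, no model in the class is accurate within $n^{c\varepsilon}$ on an $\varepsilon$ fraction of inputs when $n$ is large (Theorem 3.3). The class includes every normalized monotone piecewise-linear function with diminishing returns on the orthant. It therefore contains an extension of every normalized monotone submodular set function, and no Boolean obstruction can give this bound.

Second, we show that the bound has the right form. For concave submodular targets on $\{0,\dots,M\}^n$, the best factor attainable with probability $\varepsilon$ is $\min(n,M)^{\Theta(\varepsilon)}$ when $\min(n,M)$ is large (Theorem 4.1). At $M=1$ the factor is one.

Finally, we enlarge the components. Adding all monotone concave submodular gates of any fixed fan-in leaves a polynomial gap, even with controlled inf-convolution (Theorem 5.1). Under ordinary composition, a uniform factor $K$ for the target of Theorem 3.3 requires fan-in greater than $n^c/K$ (Theorem 5.2).

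We do not estimate $c$, and expect the value from our proof to be small. The lower bounds use submodularity on the real orthant. They do not apply to models that have diminishing returns only at integer points.

## 2 PRELIMINARIES

### 2.1 CONCAVE SUBMODULAR FUNCTIONS AND NETWORKS

Let $\mathcal S_n$ be the class of continuous, non-decreasing, concave functions $F:\mathbb R_+^n\to\mathbb R_+$ that are *normalized*, $F(0)=0$, and *submodular*, $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$. Write $x_B$ for $x$ with the coordinates outside $B$ set to zero. For $F\in\mathcal S_n$, $t\ge1$, and any partition $\mathcal B$ of the coordinates,

$$F(tx)\le tF(x),\qquad F(x)\le\sum_{B\in\mathcal B}F(x_B). \tag{2}$$

A function has *diminishing returns* if $F(x+h)-F(x)\ge F(y+h)-F(y)$ for all real $0\le x\le y$ and $h\ge0$. The *inf-convolution* of $G_1,\dots,G_k$ is

$$x\mapsto\min\Big\{\sum_jG_j(y_j):y_j\ge0,\ \sum_jy_j=x\Big\}.$$

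For concave $G_j$ and Boolean $x$, this is the set-function operation of Anonymous (2026); see Section A.

**Definition 2.1** ($r$-network). An *$r$-network* is a finite acyclic computation graph with inputs $x_1,\dots,x_n$. Every other node does one of the following.

- **(G1)** It applies a gate in $\mathcal S_k$ to $k\le r$ predecessors.
- **(G2)** It applies a continuous, normalized, non-decreasing gate that has diminishing returns and is piecewise linear with finitely many pieces. Its fan-in is unrestricted.
- **(G3)** It takes the minimum or the inf-convolution of its predecessor functions. This step is *controlled*: the result must be submodular on $\mathbb R_+^n$.

We identify a network with its output function. A DSF with continuous activations is a 1-network, since nonnegative weighted sums are (G2) gates. A ReLU network with weights of either sign is a single (G2) gate, provided its output is normalized and non-decreasing and has diminishing returns.

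We call $G$ *$K$-accurate for $F$ at $x$* if $F(x)\le G(x)\le KF(x)$. Networks can be rescaled, so this convention also covers two-sided error.

### 2.2 CURVATURE CLASSES

A symmetric matrix is *doubly nonnegative* (DNN) if it is positive semidefinite and entrywise nonnegative. Let $\mathcal K_n^r$ be the convex cone generated by the $n\times n$ DNN matrices of rank at most $r$. Thus $\mathcal K_n^1$ is the completely positive cone. Each $\mathcal K_n^r$ is closed, because its generators of trace one form a compact set. These cones are preserved by $H\mapsto W^\top HW$ for entrywise nonnegative $W$.

**Definition 2.2** (Curvature class). The class $\mathcal C_n^r$ consists of those $F\in\mathcal S_n$ for which

$$-\int F\,\nabla^2\eta\;\in\;\mathcal K_n^r\qquad\text{for all nonnegative }\eta\in C_c^\infty((0,\infty)^n). \tag{3}$$

For smooth $F$, this says that $-\nabla^2F\in\mathcal K_n^r$ at every interior point. The matrix in (3) is the negative Hessian at zero of $z\mapsto\int F(x+z)\eta(x)\,dx$. It is therefore DNN for every $F\in\mathcal S_n$, and $\mathcal C_k^r=\mathcal S_k$ for $k\le r$.

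The function (1) belongs to $\mathcal S_n$. Indeed, with $Q=(I+s\sum_ix_iU_iU_i^\top)^{-1}$,

$$\partial_iL=s\,U_i^\top QU_i\ge0,\qquad-\partial_i\partial_jL=s^2(U_i^\top QU_j)^2,$$

and the entrywise square of a positive semidefinite matrix is DNN.

## 3 A POLYNOMIAL APPROXIMATION GAP

We first show that networks obey a curvature constraint. We then amplify a violation of this constraint at a single point into a large error on most inputs.

### 3.1 CURVATURE UNDER CONTROLLED COMPOSITION

**Lemma 3.1** (Closure). *For every $r\ge1$:*

*(a) If $\Phi\in\mathcal C_k^r$ and $G_1,\dots,G_k\in\mathcal C_n^r$, then $\Phi(G_1,\dots,G_k)\in\mathcal C_n^r$.*

*(b) Every (G2) gate of fan-in $k$ belongs to $\mathcal C_k^1$.*

*(c) A minimum or inf-convolution of finitely many members of $\mathcal C_n^r$ belongs to $\mathcal C_n^r$ whenever it is submodular.*

*In particular, every $r$-network belongs to $\mathcal C_n^r$.*

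Part (a) adapts the chain-rule argument of Anonymous (2026, Lemma 3.1). In (b) and (c), new curvature appears at kinks. Such curvature has rank one, and a nonnegative symmetric matrix of rank one is completely positive. The proof is in Section A.

### 3.2 AMPLIFYING A CURVATURE OBSTRUCTION

Call unit vectors $u_1,\dots,u_m\in\mathbb R^D$, with $D\ge2$, an *$r$-witness* if

$$\sum_iu_iu_i^\top=\frac mD\,I\qquad\text{and}\qquad H:=\big(\langle u_i,u_j\rangle^2\big)_{i,j}\notin\mathcal K_m^r. \tag{4}$$

For $n=m^d$ and $i\in[m]^d$, put $U_i=u_{i_1}\otimes\dots\otimes u_{i_d}$. Given $\sigma\in\mathbb R$, define

$$L_d(x)=\log\det\Big(I+e^{\sigma d}\sum_{i\in[m]^d}x_iU_iU_i^\top\Big). \tag{5}$$

**Theorem 3.2** (Amplification). *Every $r$-witness admits $\sigma\in\mathbb R$ and $c>0$ with the following property. For every $\varepsilon\in(0,1]$ and all sufficiently large $d$, there is a distribution $\mathcal D$ on $\{1,\dots,2^d\}^n$ such that every $G\in\mathcal C_n^r$ satisfies*

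$$\Pr_{y\sim\mathcal D}\big[L_d(y)\le G(y)\le n^{c\varepsilon}L_d(y)\big]<\varepsilon .$$

A matrix separating $H$ from $\mathcal K_m^r$ yields two distributions $\mu,\nu$ on $[1,2]^m$. Every function in $\mathcal C_m^r$ has mean at least as large under $\nu$, whereas a spectral quantity has larger mean under $\mu$. We take tensor products of $d$ independent samples and gradually replace $\nu$-factors by $\mu$-factors. The mean of every model is non-increasing along this sequence. Over an initial segment, the typical value of $L_d$ grows exponentially.

The comparison also applies to every truncation of the model. This prevents the model from tracking $L_d$ at several scales: its probabilities of being accurate at $\ell$ well-separated stages sum to at most $1+o(1)$. The full argument is in Section B.

### 3.3 A FIVE-VECTOR WITNESS

Take $u_k=(\cos(\pi k/5),\sin(\pi k/5))$ for $k\in[5]$. The resulting matrix $H$ is a known example that is not completely positive (Fawzi et al., 2015), so these vectors form a 1-witness. Section C.1 verifies this. Lemma 3.1 and Theorem 3.2 now give the main result.

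**Theorem 3.3** (Polynomial gap on most inputs). *There are absolute constants $\sigma$ and $c>0$ such that the function (5) built from these five vectors has the following property. For every $\varepsilon\in(0,1]$ and all sufficiently large $n=5^d$, there is a distribution on $\{1,\dots,2^d\}^n$ under which every $G\in\mathcal C_n^1$ is $n^{c\varepsilon}$-accurate for $L_d$ with probability less than $\varepsilon$. This includes 1-networks of any depth and size.*

All counts here are below $\sqrt n$. Taking $\varepsilon=1$ rules out uniform approximation within $n^c$.

The control in (G3) is essential. The minimum of the tangent planes of $L_d$ at the grid points is concave, piecewise linear, and exact on the grid. The polynomial loss comes from also requiring diminishing returns.

## 4 THE OPTIMAL FACTOR FOR BOUNDED COUNTS

Let $\Gamma_\varepsilon(n,M)$ be the infimum of all $K\ge1$ with the following property: for every $F\in\mathcal S_n$ and every distribution on $\{0,\dots,M\}^n$, some 1-network is $K$-accurate for $F$ with probability at least $\varepsilon$.

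**Theorem 4.1** (Tightness up to the constant in the exponent). *Let $q=\min(n,M)$, let $\varepsilon\in(0,1]$, and let $c$ be the constant of Theorem 3.3. Then*

$$q^{c\varepsilon/2}\le\Gamma_\varepsilon(n,M)\le q^{2\varepsilon}.$$

*The upper bound holds for all $n,M\ge1$. The lower bound holds for $q$ sufficiently large in terms of $\varepsilon$.*

The upper bound uses either a separable model or the vector rank function of a polymatroid (Edmonds, 1970), rescaled to suit the distribution (Section D.1). Thus an unbounded gap requires both many items and many repetitions, and its exponent must shrink linearly with $\varepsilon$.

## 5 MULTIVARIATE COMPONENTS

The witness in Section 3.3 has five variables. One might hope to remove the gap by admitting a few multivariate gates as new components.

### 5.1 FIXED FAN-IN WITH CONTROLLED INF-CONVOLUTION

**Theorem 5.1** (No fixed fan-in suffices). *For every $r\ge1$ there is an $r$-witness in $\mathbb R^{r+1}$. Hence there are $c_r>0$ and a family of targets (5) such that, for every $\varepsilon\in(0,1]$ and all large $d$, some distribution on $\{1,\dots,2^d\}^n$ leaves every $r$-network $n^{c_r\varepsilon}$-accurate with probability less than $\varepsilon$.*

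The witness is a union of orthonormal bases. Its orthogonal pairs force every nonzero summand in a DNN decomposition of $H$ to have rank at least $r+1$ (Section C.2).

### 5.2 GROWING FAN-IN

Without (G3) nodes, the exponent can be made independent of the fan-in, which may then grow with $n$.

**Theorem 5.2** (Polynomial fan-in is necessary). *Take $c$, $\varepsilon$, $n$, $L_d$, and the distribution from Theorem 3.3. Let $G$ be obtained from the coordinates by composing gates in $\mathcal S_k$ with $k\le r$ and gates in $\mathcal C_k^1$ with arbitrary $k$. If $G$ is $K$-accurate for $L_d$ with probability at least $\varepsilon$, then $rK>n^{c\varepsilon}$.*

An entire 1-network may serve as one gate of the second kind. The proof replaces each gate of the first kind by a separable gate, at a total cost of a factor $r$ regardless of depth (Section D.2). Conversely, (2) shows that a sum of $\lceil n/r\rceil$ gates of fan-in at most $r$ approximates any $F\in\mathcal S_n$ within $\lceil n/r\rceil$.

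## 6 RELATED WORK

**Deep submodular function classes.** Bilmes & Bai (2017) showed that DSFs of any depth omit some monotone submodular set functions. Hosseini et al. (2024) obtain universality by taking minima of DSFs, without a submodularity guarantee. The closest work is Anonymous (2026), which supplies the completely positive invariant and the notion of controlled inf-convolution. Its continuous separation excludes exact representation by DSFs with $C^2$ activations. Theorem 3.3 excludes approximation within a polynomial factor, on most inputs, by a class that also contains the controlled compositions.

**Approximation between valuation classes.** Combining results of Balcan & Harvey (2011) and Badanidiyuru et al. (2012), Devanur et al. (2013) obtain an $\Omega(n^{1/3}/\log^2n)$ gap for coverage functions and sums of budget-additive functions. Dobzinski et al. (2021) obtain an $\Omega(\log n/\log\log n)$ gap for gross substitutes. These bounds concern Boolean inputs, where our model class has no gap. Our accuracy criterion follows the learning model of Balcan & Harvey, but our lower bound holds even when the target is known.

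**Complete positivity and shape constraints.** Stochastic orders defined by cones of Hessians, including the completely positive cone, were studied by Arlotto & Scarsini (2009). The comparison in Lemma B.1 is of this type. Choné & Le Meur (2001) showed that the kink directions of convex piecewise-linear functions constrain the Hessians of their limits. The five-vector matrix separates completely positive from completely positive semidefinite matrices (Fawzi et al., 2015; Laurent & Piovesan, 2015), and we certify it with the Horn matrix (Hall & Newman, 1963). Tensor-power amplification and Cramér's exponential tilting are standard tools.

## 7 CONCLUSION

Controlled inf-convolution makes DSFs universal on sets, but it preserves the curvature constraint of their continuous extensions. On count vectors, that constraint forces polynomial error for an information-gain objective, and no monotone concave submodular gates of fixed fan-in remove the gap. The constant in the exponent of Theorem 4.1 remains open. We also do not know whether a polynomial gap persists when log-determinant gates of unbounded fan-in are admitted.

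## A PROOF OF LEMMA 3.1

Fix a smooth probability density $\zeta$ with compact support in $(0,1)^n$. For continuous $F$ and $t>0$, set

$$F_t(x)=\int\big(F(x+tz)-F(tz)\big)\zeta(z)\,dz.$$

This function is smooth near the orthant and converges to $F$ locally uniformly as $t\to0$. If $F$ satisfies (3), then $-\nabla^2F_t\in\mathcal K_n^r$ throughout the orthant. Smoothing preserves $\mathcal S_n$, and both $\mathcal S_n$ and $\mathcal C_n^r$ are closed under locally uniform limits. Every $F\in\mathcal S_n$ has diminishing returns, since $\nabla^2F_t$ is entrywise nonpositive.

*Proof of (a).* By smoothing, we may assume that $\Phi$ and the $G_j$ are smooth. The Jacobian $W$ of $G=(G_1,\dots,G_k)$ is entrywise nonnegative, so

$$-\nabla^2(\Phi\circ G)=W^\top(-\nabla^2\Phi)W+\sum_j(\partial_j\Phi)(-\nabla^2G_j)\in\mathcal K_n^r.$$

This also proves concavity and submodularity. Normalization and monotonicity pass to the composition. ∎

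*Proof of (b).* Refine the pieces of the gate $F$ to the cells of a hyperplane arrangement. By continuity, the jump of $\nabla F$ across a facet is parallel to its normal $v$. The distributional negative Hessian is therefore a sum, over facets, of a matrix $a\,vv^\top$ times surface measure, with $a\in\mathbb R$.

Diminishing returns gives $\partial_i\partial_jF\le0$ as distributions for all $i,j$, including $i=j$. Each $a\,vv^\top$ is thus entrywise nonnegative, and so equals $ww^\top$ for some $w\ge0$. This proves (3) with $r=1$. Each $F_t$ is then concave and submodular, and so is $F$. ∎

For (c) we use three published facts. The gradient of a finite concave function has locally bounded variation on the interior of its domain. For a map of locally bounded variation, the singular part of its derivative has a density of rank one with respect to its own total variation (Alberti, 1993). If two such maps agree almost everywhere on a Borel set, the absolutely continuous parts of their derivatives agree almost everywhere on that set (Ambrosio et al., 2000, Proposition 3.73 and Theorem 3.83).

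*Proof of (c).* Inf-convolution minimizes a concave function over a product of simplices, so the minimum is attained at a vertex. It therefore equals the minimum of $\sum_jG_j(x_{B_j})$ over ordered partitions $(B_1,\dots,B_k)$ of the coordinates, with empty blocks allowed. These sums lie in $\mathcal C_n^r$ by (a). It suffices to treat a submodular minimum $F=\min_jG_j$, which belongs to $\mathcal S_n$.

Suppose a matrix-valued measure maps nonnegative test functions into a closed convex cone. Then the densities of its absolutely continuous and singular parts lie in that cone almost everywhere. This follows by pairing the measure with a countable dense subset of the dual cone.

The singular density of $-\nabla^2F$ is consequently DNN. It has rank one, so it lies in $\mathcal K_n^1$. On the set $\{F=G_j\}$, the function $G_j-F$ attains its minimum, so $\nabla F=\nabla G_j$ almost everywhere there. The absolutely continuous density of $-\nabla^2F$ thus agrees almost everywhere on this set with that of $-\nabla^2G_j$, which lies in $\mathcal K_n^r$. These sets cover the orthant. Integrating both parts against $\eta$ gives (3). ∎

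Coordinates lie in $\mathcal C_n^r$, and (G1) gates lie in $\mathcal S_k=\mathcal C_k^r$. The assertion about networks follows by induction.

## B PROOF OF THEOREM 3.2

Fix an $r$-witness. For $x\in\mathbb R^m$, write $X(x)=\sum_ix_iu_iu_i^\top$. On $[1,2]^m$, the eigenvalues $\lambda_1(x),\dots,\lambda_D(x)$ of $X(x)$ lie in $[m/D,\,2m/D]$. Hence

$$h_\alpha(x):=\log\operatorname{tr}X(x)^\alpha$$

is smooth in $(\alpha,x)$ there.

### B.1 TWO DISTRIBUTIONS FROM A SEPARATING MATRIX

**Lemma B.1.** *There are $\alpha_0\in(0,1)$ and probability densities $\mu,\nu$ on $[1,2]^m$ such that*

$$\mathbb E_\mu G\le\mathbb E_\nu G\quad\text{for all }G\in\mathcal C_m^r,\qquad\text{and}\qquad\mathbb E_\mu h_{\alpha_0}>\mathbb E_\nu h_{\alpha_0}.$$

*Proof.* Since $\mathcal K_m^r$ is a closed convex cone, there is a symmetric matrix $A$ with $\langle A,H\rangle<0$ and $\langle A,H'\rangle\ge0$ for all $H'\in\mathcal K_m^r$.

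At $x_0=\frac32\mathbf 1$ we have $X(x_0)=\lambda I$, where $\lambda=3m/(2D)$. For symmetric $Y$,

$$\operatorname{tr}(\lambda I+Y)^\alpha=D\lambda^\alpha+\alpha\lambda^{\alpha-1}\operatorname{tr}Y-\tfrac12\alpha(1-\alpha)\lambda^{\alpha-2}\operatorname{tr}Y^2+O(\|Y\|^3).$$

Moreover, $\operatorname{tr}X(z)=\sum_iz_i$ and $\operatorname{tr}X(z)^2=z^\top Hz$. With $J$ the all-ones matrix, it follows that

$$-\nabla^2h_\alpha(x_0)=\frac{\alpha}{D\lambda^2}\Big((1-\alpha)H+\frac\alpha DJ\Big).$$

For a sufficiently small $\alpha_0>0$, we therefore have $\langle A,\nabla^2h_{\alpha_0}\rangle>0$ on a neighborhood of $x_0$ in $(1,2)^m$.

Choose a nonzero smooth $\eta\ge0$ with compact support in this neighborhood, and put $\rho=\langle A,\nabla^2\eta\rangle$. Integration by parts and (3) give

$$\int\rho=0,\qquad\int h_{\alpha_0}\rho>0,\qquad\int G\rho\le0\quad(G\in\mathcal C_m^r).$$

The positive and negative parts of $\rho$ have the same nonzero integral. Normalize them to obtain $\mu$ and $\nu$, respectively. ∎

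### B.2 TENSOR PRODUCTS PRESERVE THE COMPARISON

For $0\le j\le d$, let $\pi_j$ be the law of $x^1\otimes\dots\otimes x^d$. The factors are independent, the first $j$ have density $\mu$, and the rest have density $\nu$. This law is supported on $[1,2^d]^n$.

**Lemma B.2.** *For every $G\in\mathcal C_n^r$, the sequence $\mathbb E_{\pi_j}G$ is non-increasing in $j$.*

*Proof.* The laws $\pi_{j-1}$ and $\pi_j$ differ only in factor $j$. Condition on the other factors. Each coordinate of the tensor product is then a nonnegative linear function of $x^j$. By Lemma 3.1(a), $G$ belongs to $\mathcal C_m^r$ as a function of $x^j$. Apply Lemma B.1 and average over the other factors. ∎

### B.3 TYPICAL VALUES OF THE TARGET

Define

$$\Delta(\alpha)=\mathbb E_\mu h_\alpha-\mathbb E_\nu h_\alpha,\qquad\Lambda_\theta(\alpha)=\sigma\alpha+\theta\,\mathbb E_\mu h_\alpha+(1-\theta)\,\mathbb E_\nu h_\alpha.$$

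Choose $\sigma$ so that $\Lambda_0'(\alpha_0)=0$. This is the value used in (5).

The second derivative $\partial_\alpha^2h_\alpha(x)$ is the variance of $\log\lambda_a(x)$ when $a$ has probability proportional to $\lambda_a(x)^\alpha$. It is positive unless $X(x)$ is a multiple of $I$. Since $D\ge2$, such $x$ form a proper subspace, which has measure zero. Hence $\Lambda_\theta''>0$ for $\theta\in[0,1]$.

Put $\delta=\Delta(\alpha_0)/2>0$. By the implicit function theorem, there is $\theta_*\in(0,1]$ such that for $0\le\theta\le\theta_*$ the function $\Lambda_\theta$ has a global minimizer $\alpha_\theta\in(0,1)$ with $\Delta(\alpha_\theta)\ge\delta$. Write $R(\theta)=\Lambda_\theta(\alpha_\theta)$. For $0\le\theta\le\theta'\le\theta_*$,

$$R(\theta')-R(\theta)\ge\Lambda_{\theta'}(\alpha_{\theta'})-\Lambda_\theta(\alpha_{\theta'})=(\theta'-\theta)\Delta(\alpha_{\theta'})\ge\delta(\theta'-\theta). \tag{6}$$

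**Lemma B.3.** *Fix $\theta\in[0,\theta_*]$ and draw $x\sim\pi_{\lfloor\theta d\rfloor}$. Then $d^{-1}\log L_d(x)\to R(\theta)$ in probability.*

*Proof.* Write $\alpha=\alpha_\theta$. We have $\sum_ix_iU_iU_i^\top=X(x^1)\otimes\dots\otimes X(x^d)$, so

$$L_d(x)=\sum_{a\in[D]^d}\log(1+t_a),\qquad t_a=e^{\sigma d}\prod_{k=1}^d\lambda_{a_k}(x^k).$$

Let $Z=\sum_at_a^\alpha$. Then $\log Z=\sigma\alpha d+\sum_kh_\alpha(x^k)$, and the law of large numbers gives $d^{-1}\log Z\to R(\theta)$ in probability. It remains to compare $L_d(x)$ with $Z$.

For $t\ge0$ we have $\alpha\log(1+t)\le\log(1+t^\alpha)\le t^\alpha$. Hence $L_d(x)\le Z/\alpha$.

For the other direction, draw $a$ with probability $t_a^\alpha/Z$, given the factors. The pairs $(x^k,a_k)$ are independent, and

$$\mathbb E\big[\log\lambda_{a_k}(x^k)\mid x^k\big]=\partial_\alpha h_\alpha(x^k).$$

Thus $\log t_a$ has mean $d\Lambda_\theta'(\alpha)+O(1)=O(1)$ and variance $O(d)$. By Chebyshev's inequality, $|\log t_a|\le d^{2/3}$ with probability $1-o(1)$.

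By Markov's inequality, with probability $1-o(1)$ over the factors, the indices satisfying this bound contribute at least $Z/2$ to $Z$. Each such index satisfies

$$\log(1+t_a)\ge\tfrac12\min(t_a,1)\ge\tfrac12e^{-d^{2/3}}t_a^\alpha.$$

Therefore $L_d(x)\ge\frac14e^{-d^{2/3}}Z$ with probability $1-o(1)$. ∎

### B.4 ACCURACY AT SEVERAL SCALES

*Proof of Theorem 3.2.* Let $\ell=\lfloor1/\varepsilon\rfloor+1$, so that $\varepsilon/2\le1/\ell<\varepsilon$. For $k\in[\ell]$, put

$$\theta_k=\frac{k\theta_*}{\ell},\qquad P_k=\pi_{\lfloor\theta_kd\rfloor},\qquad\kappa=\exp\Big(\frac{\delta\theta_*d}{8\ell}\Big),\qquad\tau_k=\kappa^{-2}e^{dR(\theta_k)}.$$

By (6), $\tau_{k+1}\ge\kappa^8\tau_k$. Assume that $d$ is large enough that $\kappa\ge2$.

Fix $G\in\mathcal C_n^r$. Define $\varphi_k(t)=\min(t/\tau_k,1)$ for $k\le\ell$, and $\varphi_{\ell+1}=0$. The difference $\varphi_k-\varphi_{k+1}$ is nonnegative, and it is at least $1-\kappa^{-3}$ on $I_k=[\tau_k,\kappa^5\tau_k]$.

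Let $b_k=\mathbb E_{P_k}\varphi_k(G)$ and $b_{\ell+1}=0$. Lemma 3.1(a) gives $\varphi_{k+1}(G)\in\mathcal C_n^r$, so Lemma B.2 gives $\mathbb E_{P_k}\varphi_{k+1}(G)\ge b_{k+1}$. Consequently,

$$(1-\kappa^{-3})\sum_{k=1}^\ell\Pr_{x\sim P_k}[G(x)\in I_k]\;\le\;\sum_{k=1}^\ell(b_k-b_{k+1})\;=\;b_1\;\le\;1. \tag{7}$$

Define $\mathcal D$ by choosing $k\in[\ell]$ uniformly, drawing $x\sim P_k$, and rounding each coordinate up to obtain $y$. Then $y\in\{1,\dots,2^d\}^n$ and $x\le y\le2x$. If $G$ is $\kappa$-accurate at $y$, monotonicity and (2) give

$$\tfrac12L_d(x)\le\tfrac12G(y)\le G(x)\le G(y)\le2\kappa L_d(x).$$

By Lemma B.3, $\kappa\tau_k\le L_d(x)\le\kappa^3\tau_k$ with probability $1-o(1)$. This event does not involve $G$. On it, accuracy at $y$ implies $G(x)\in I_k$. By (7),

$$\Pr_{y\sim\mathcal D}[G\text{ is }\kappa\text{-accurate at }y]\le\frac1{\ell(1-\kappa^{-3})}+o(1).$$

For large $d$, this is less than $\varepsilon$ uniformly in $G$. Finally, $\kappa\ge n^{c\varepsilon}$ for $c=\delta\theta_*/(16\log m)$. Both $c$ and $\sigma$ were chosen independently of $\varepsilon$ and $d$. ∎

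## C WITNESS CONSTRUCTIONS

### C.1 THE FIVE-VECTOR WITNESS

The identity $\sum_ke^{2\pi\mathrm ik/5}=0$ gives $\sum_ku_ku_k^\top=\frac52I$. Let $A$ be the Horn matrix, with entry $-1$ at cyclically adjacent pairs and $1$ elsewhere. For $w\ge0$, rotate the indices so that $w_5$ is smallest. Then $w_5w_1\le w_4w_1$, and with cyclic indices,

$$\sum_kw_kw_{k+1}\le(w_1+w_3+w_5)(w_2+w_4)\le\tfrac14\Big(\sum_kw_k\Big)^2.$$

Hence $w^\top Aw=(\sum_kw_k)^2-4\sum_kw_kw_{k+1}\ge0$, so $A$ pairs nonnegatively with $\mathcal K_5^1$. However,

$$\langle A,H\rangle=5\Big(1-2\cos^2\frac\pi5+2\cos^2\frac{2\pi}5\Big)=5\Big(1-\frac{\sqrt5}2\Big)<0.$$

Thus $H\notin\mathcal K_5^1$. ∎

### C.2 PROOF OF THEOREM 5.1

Let $D=r+1$, and let $\mathrm{Sym}_D$ be the space of symmetric $D\times D$ matrices. Each orthogonal pair of unit vectors $u,v$ defines a linear functional $S\mapsto S(uu^\top,vv^\top)$ on the symmetric bilinear forms on $\mathrm{Sym}_D$. By finite dimensionality, we can choose finitely many pairs whose functionals span all of these. Also choose finitely many unit vectors whose projectors span $\mathrm{Sym}_D$.

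Complete each chosen pair and each chosen vector to an orthonormal basis. List the members of these bases, with repetitions, as $u_1,\dots,u_m$. The first condition in (4) holds, and $X:\mathbb R^m\to\mathrm{Sym}_D$ is surjective.

Suppose that $H\in\mathcal K_m^r$. Then there is a nonzero DNN matrix $H'$ of rank at most $r$ such that $H-H'$ is DNN. Since

$$0\le z^\top H'z\le z^\top Hz=\operatorname{tr}X(z)^2,$$

the matrix $H'$ annihilates $\ker X$. Thus $z^\top H'z'=S(X(z),X(z'))$ for a nonzero positive semidefinite form $S$ of rank at most $r$.

The inequalities $0\le H'_{ij}\le H_{ij}$ show that $S(uu^\top,vv^\top)=0$ for the chosen orthogonal pairs. By their spanning property, the same holds for all orthogonal pairs.

The quartic form $u\mapsto S(uu^\top,uu^\top)$ is not identically zero. Otherwise every projector would lie in the kernel of $S$. Its zero set on the sphere therefore has measure zero, and a uniformly random orthonormal basis $v_1,\dots,v_D$ avoids that set almost surely. For such a basis, the matrix $\big(S(v_av_a^\top,v_bv_b^\top)\big)_{a,b}$ is diagonal with positive diagonal. Hence $S$ has rank at least $D>r$, a contradiction.

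The vectors therefore form an $r$-witness. Theorem 3.2 and Lemma 3.1 give the remaining assertion. ∎

## D UPPER BOUNDS AND GATE REPLACEMENT

### D.1 PROOF OF THEOREM 4.1

For the lower bound, take $d=\lfloor\log_5q\rfloor$. Then $5^d\le n$ and $2^d\le M$, and $5^d\ge\sqrt q$ for $q\ge25$. Use the target and distribution of Theorem 3.3 on the first $5^d$ coordinates, and set the other inputs to zero. The restriction of a 1-network lies in $\mathcal C^1_{5^d}$ by Lemma 3.1(a), so the bound follows.

For the upper bound, we first construct a 1-network $G_0$ with $F\le G_0\le qF$ on the grid. If $q=n$, take the depth-one DSF $G_0(x)=\sum_iF(x_ie_i)$. The two inequalities follow from (2) and monotonicity.

If $q=M$, let $f(S)=F(\mathbf 1_S)$ and use Edmonds' vector rank function in rescaled coordinates,

$$P(x)=\min_{S\subseteq[n]}\Big(f(S)+\sum_{i\notin S}f(\{i\})\,x_i\Big).$$

It is normalized, non-decreasing, concave, and piecewise linear. To check submodularity, take minimizers $S$ at $x$ and $T$ at $y$, and use $S\cup T$ at $x\vee y$ and $S\cap T$ at $x\wedge y$. The required inequality follows from submodularity of $f$ and

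$$\max(x_i,y_i)\,\mathbf 1[i\notin S\cup T]+\min(x_i,y_i)\,\mathbf 1[i\notin S\cap T]\le x_i\mathbf 1[i\notin S]+y_i\mathbf 1[i\notin T].$$

Thus $P\in\mathcal S_n$ has diminishing returns and is a (G2) gate.

At an integer point with support $B$, the choice $S=B$ gives $f(B)$. Every choice gives at least $f(S\cup B)\ge f(B)$ by subadditivity, so $P(x)=f(B)$. Since $f(B)\le F(x)\le Mf(B)$ on the grid, $G_0=MP$ has the required property.

Now put $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and cover $[1,q]$ by the intervals $[q^{j/k},q^{(j+1)/k}]$ for $0\le j<k$. Where $F=0$ we also have $G_0=0$, and we define $G_0/F=1$. For some $j$, this ratio lies in the $j$th interval with probability at least $1/k\ge\varepsilon$. On that event, $q^{-j/k}G_0$ is $q^{1/k}$-accurate, and $q^{1/k}\le q^{2\varepsilon}$. ∎

### D.2 PROOF OF THEOREM 5.2

Replace each gate $\Phi\in\mathcal S_k$ with $k\le r$ by $\Psi(z)=\sum_{i=1}^k\Phi(z_ie_i)$. For every other gate, set $\Psi=\Phi$. All new gates belong to the classes $\mathcal C^1_k$, and they satisfy

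$$\Phi(z)\le\Psi(z)\le r\,\Phi(z/r). \tag{8}$$

For unchanged gates, this follows from (2). For replaced gates, the first inequality is (2). The second follows from concavity, because $z/r$ is the average of the $k$ points $z_ie_i$ and $r-k$ copies of zero.

Let $G_v$ and $G_v'$ be the old and new values at node $v$. We claim that $G_v\le G_v'\le rG_v$. This holds at the inputs. If the vectors of predecessor values satisfy $z\le z'\le rz$, then monotonicity and (8) give

$$\Phi(z)\le\Phi(z')\le\Psi(z')\le r\,\Phi(z'/r)\le r\,\Phi(z),$$

which proves the claim by induction.

The new output $G'$ lies in $\mathcal C_n^1$ by Lemma 3.1(a), and it is $rK$-accurate wherever $G$ is $K$-accurate. Theorem 3.3 forces $rK>n^{c\varepsilon}$. ∎
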